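# Mediation of off-network pricing under *ex post* regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altman, Hanawal and Sundaresan studied a regulator who divides revenue between an Internet service provider (ISP) and content providers (CPs) after prices are set. With two competing CPs, their game often has no pure equilibrium. We ask what the regulator can achieve by also sending private, nonbinding price recommendations. We keep their model, with linear demand, substitutable contents, prices of either sign and proportional sharing of gains and losses. A correlated equilibrium exists for any number $n\ge2$ of CPs and any sharing weights. Now suppose that all contents would be in demand at break-even prices, and that the regulator may choose the weights. We show that the demand vectors it can approach with probability tending to one are exactly those of Bertrand competition within a *proper* subset of the CPs. Any $n-1$ providers can thus be made to compete, but not all $n$. For identical CPs with equal weights, we determine exactly when mediation can yield more revenue than serving a single CP. This takes at least six CPs. In that symmetric case revenue stays below its *ex ante* level, and recommended prices cannot be bounded below.

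**Keywords:** off-network pricing, proportional sharing, correlated equilibrium

## 1. Introduction

One demand in the network neutrality debate is that content providers (CPs) should pay the last-mile Internet service provider (ISP) for access to its subscribers. If such *off-network pricing* is allowed, someone must fix the payment. Altman, Hanawal and Sundaresan [2014], henceforth AHS, give this task to a regulator. It acts either before the providers set their prices to the end users, or *internauts* (*ex ante* regulation), or afterwards (*ex post* regulation).

With one CP, *ex post* regulation is the better rule. It gives the ISP and the CP fixed shares of the same revenue, so the price falls and total revenue rises. With two CPs, the rule starts a tug of war. The ISP counts the traffic that one content takes from the other, and a CP does not. They therefore want different net prices, and each can undo the other's move. Under a concavity condition, AHS show that there is no pure equilibrium unless one CP is strong enough to shut out its rival.

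Undoing an opponent's move, however, requires knowing it. Prices in this model may have either sign, and only the sum of the ISP's and the CP's price matters. A regulator could therefore suggest a price to each provider while revealing almost nothing about the sum. In this paper we ask whether such advice can create an equilibrium, and how much competition that equilibrium can contain.

### 1.1 Related works on regulation and mediation

The closest result is Theorem 4 of AHS, just described, which concerns pure strategies and two CPs. Altman, Legout and Xu [2010] and Hanawal and Altman [2013] compare bargaining before and after pricing in other models of an ISP and a CP. The extension of linear demand to prices at which some products drop out is studied by Soon, Zhao and Zhang [2009]. Price competition under that demand is studied by Federgruen and Hu [2015] and Cumbul and Virág [2018]. There each price has a single owner.

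Self-enforcing recommendations are the correlated equilibria of Aumann [1974]. In standard oligopolies they add little or nothing to Nash equilibrium. See Milgrom and Roberts [1990] for differentiated goods, Jann and Schottmüller [2015] for homogeneous goods, and Maiti et al. [2026] for discrete prices. Hart and Schmeidler [1989] obtain correlated equilibria in infinite games, including some without Nash equilibria. Khan, Pedersen and Stinchcombe [2026] obtain finitely additive equilibria for all bounded payoffs. These theorems do not apply here, since our payoffs are unbounded below, our action sets are not compact, and we require countably additive laws.

We borrow two ideas. The first is to hide a bounded quantity in diffuse noise, as in the Hunt–Stein theorem [Lehmann and Romano 2005] and the Laplace mechanism [Dwork et al. 2006]. The second is to support an outcome by rare secret departures from it, as in virtual implementation [Abreu and Sen 1991] and mediated partnerships [Rahman and Obara 2010]. To our knowledge, correlated equilibria of the *ex post* game have not been studied.

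### 1.2 Our Objective and Contributions

Our objective is to find the reach of advice when the sharing rule is left as it is. Section 2 proves existence for all weights (Theorem 1). Under a viability condition, it also reduces the design of recommendations to a test against constant price changes (Theorem 2). Section 3 uses this to list all outcomes that can be made nearly certain (Theorem 3), which is our main result. Section 4 treats identical CPs with equal weights (Theorem 4), and Section 5 is a discussion. The longer proofs are in the appendices.

## 2. The Case of Given Weights

There is one ISP and there are $n\ge2$ CPs. The parameters are as follows.

| Parameter | Description |
|---|---|
| $p^s_i,\ p^c_i$ | Prices per unit of content $i$ charged by the ISP and by CP $i$. Both range over $\mathbb R$, and $p_i=p^s_i+p^c_i$. |
| $p^a_i\ge0$ | Advertising revenue per unit of content $i$. |
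| $\gamma_i\in(0,1)$ | Weight of the ISP relative to CP $i$. |
| $D_0,\alpha,\beta$ | When all demands are positive, demand $i$ is $D_0-\alpha p_i+\beta\sum_{j\ne i}p_j$. We assume $D_0>0$ and $\alpha>(n-1)\beta>0$. |
| $T$ | The common price $D_0/(\alpha-(n-1)\beta)$ at which all demand vanishes. |
| $\theta\in(0,1)$ | The degree of substitution $\beta/(\alpha-(n-2)\beta)$. |
| $x_i,\ y_i,\ z_i$ | Prices written as discounts: $x_i=T-p^s_i$, $y_i=-p^c_i$, $z_i=x_i+y_i$. |
| $v_i$ | The break-even discount $T+p^a_i$. We put $v_{\max}=\max_i v_i$. |
| $m_i$ | The margin $p_i+p^a_i=v_i-z_i$. |

The mediated game is played in four steps.

1. The regulator announces a law for $(X,Y)\in\mathbb R^n\times\mathbb R^n$ and draws from it. It tells $X$ to the ISP and $Y_i$ to CP $i$, in private.
2. The ISP chooses $x$ and each CP chooses $y_i$, simultaneously. They may ignore the advice.
3. The internauts choose their demands.
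4. Side payments leave the ISP with the fraction $\gamma_i$ of the gain or loss on content $i$. They do not depend on the advice.

Steps 2–4 are the game of AHS. Our results have the following implications for policy.

1. Advice always suffices to create an equilibrium.
2. If every CP is viable, in the sense of Section 2.4, the regulator can bring any $n-1$ of them to Bertrand prices with probability close to one.
3. When $n\ge3$, this requires the ISP's weight on those CPs to be small relative to its weight on the remaining CP, which is hardly ever served.
4. With identical CPs and equal weights, *ex ante* regulation yields more total revenue than any mediation.

### 2.1 Demand function and payoffs

We use the general demand function of AHS, in units of $(\alpha+\beta)(1-\theta)$. It is the unique solution of
$$d_i(z)=\frac{[z_i-\theta Q(z)]_+}{1-\theta},\qquad Q=\sum_j d_j. \tag{1}$$
Let $B=(1-\theta)I+\theta J$, where $J$ is the all-one matrix. Then (1) says that $d\ge0$ and $z\le Bd$, with equality in every coordinate where $d_i>0$. Such a CP is *active*. Put
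$$\pi_i=m_id_i=d_i\,(v_i-(Bd)_i),\qquad \Pi=\sum_i\pi_i,\qquad U=\sum_i\gamma_i\pi_i. \tag{2}$$
The ISP maximizes $U$. CP $i$ receives $(1-\gamma_i)\pi_i$ and so maximizes $\pi_i$.

Set $w_0=0$ and, for $k\ge1$,
$$w_k=\frac{k}{1+(k-1)\theta},\qquad b_k=\frac{\theta w_k}{k(1-\theta)},\qquad a_k=\frac1{1-\theta}-b_k .$$
Both $w_k$ and $a_k$ increase strictly with $k$. Also $a_1=1$, $\theta w_k<1$ and $a_k-(k-1)b_k=w_k/k$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $e_i$ is the $i$th unit vector.

**Lemma 1.**

(i) *The demand is Lipschitz and piecewise linear, and $Q$ is nondecreasing in each $z_i$. Moving the discount of an inactive CP within $[-\infty,\theta Q]$ changes no demand.*

(ii) *We have $d_i\le[z_i]_+\le Q$ and $\pi_i\le v_i^2/4$. Moreover $\Pi\le v_{\max}Q-\theta Q^2$ and $U\le v_{\max}Q-(\min_i\gamma_i)\theta Q^2$.*

(iii) *$|\pi_i(z+t)-\pi_i(z)|\le C|t|(1+|t|+Q(z))$.*

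(iv) *If the active set $S$ has $k$ members, then $d_i=a_kz_i-b_k\sum_{j\in S\setminus i}z_j$ for $i\in S$.*

See Appendix A for (1) and the lemma.

Call $z$ *regular* if $z_i\ne\theta Q(z)$ for all $i$. Near such a point the active set $S$ is constant and the payoffs are quadratic. With $k=|S|$, define
$$h_i=a_km_i-d_i,\qquad \ell_i=b_k\sum_{j\in S\setminus i}\gamma_jm_j\qquad(i\in S),$$
and $h_i=\ell_i=0$ for $i\notin S$. Then
$$\partial_i\pi_i=h_i,\qquad \partial_iU=\gamma_ih_i-\ell_i. \tag{3}$$
The term $\ell_i$ is what the ISP loses on other contents when content $i$ becomes cheaper. Write $G=(h,\ell)\in\mathbb R^{2n}$.

### 2.2 Shift-proof outcomes

Let $Z=X+Y$. The law of $(X,Y)$ is a *correlated equilibrium* if all $\pi_i(Z)$ are integrable and no player gains by playing a Borel function of its recommendation instead. Payoffs are bounded above, so every deviation has an expected payoff. The law of $Z$ is the *outcome*.

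A finite measure $\mu$ with integrable payoffs is *shift-proof* if
$$\int[U(z+t)-U(z)]\,d\mu\le0,\qquad \int[\pi_i(z+se_i)-\pi_i(z)]\,d\mu\le0 \tag{4}$$
for all $t\in\mathbb R^n$, $s\in\mathbb R$ and $i$. Adding a constant is a deviation, so every equilibrium outcome is shift-proof. Let $D_t$ denote the one-sided derivative in direction $t$.

**Lemma 2.** *If $Z$ has a shift-proof law, then $\mathbb E\pi_i\ge0$ and $\mathbb EQ^2\le(v_{\max}/\theta)^2$. Also $\mathbb E D_tU\le0$ and $\mathbb E D_{\pm e_i}\pi_i\le0$. The inequalities (4) extend to nonpositive shifts with entries $-\infty$.*

*Proof.* Lemma 1(ii) and integrability give $\mathbb EQ^2<\infty$. For $t\le0$ we have $|\pi_i(Z+t)|\le(v_i+Q(Z))Q(Z)$, so dominated convergence gives the last claim. The shift $s=-\infty$ gives $\mathbb E\pi_i\ge0$. Hence $\theta\mathbb EQ^2\le v_{\max}\mathbb EQ$, which implies the moment bound. Lemma 1(iii) allows differentiation under the expectation. ∎

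In constructions we allow coordinates $-\infty$, and call them *parked*. We name a point by listing its finite coordinates, as in $\langle z_i=u\rangle$. At such a *solo point* with $u>0$, we have $h=(v_i-2u)e_i$ and $\ell=0$.

Put $\bar s=\max(s,-1)$, and define $\bar t$ coordinatewise. A measure on finitely many regular points is *strict* if the two left sides of (4) are at most $-c|\bar t|^2$ and $-c\bar s^2$, for some $c>0$.

Let $z$ be regular and let $F$ be a linear combination of the $\pi_i$. Then
$$R_F(z,t):=F(z+t)-F(z)-\nabla F(z)\cdot\bar t\quad\text{satisfies}\quad |R_F(z,t)|\le C_{z,F}|\bar t|^2 \tag{5}$$
for all $t$. For small $t$ this holds because $F$ is quadratic near $z$. For other $t$ it follows from $|F(z+t)|\le C(1+|\bar t|^2)$.

**Lemma 3.** *Let $\mu$ be strict.*

(a) *Fix a finite set of regular points. If $\nu$ is a sufficiently small signed measure on that set, with $\int G\,d\nu=0$ and $\mu+\nu\ge0$, then $\mu+\nu$ is strict.*

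(b) *For large $L$, replacing every parked coordinate by $-L$ gives a strict measure on $\mathbb R^n$. The values of $d$ and $G$ are unchanged.*

*Proof.* (a) By (3), $\nu$ contributes only remainders to (4). By (5), these total at most $C\|\nu\||\bar t|^2$ for the ISP and $C\|\nu\|\bar s^2$ for a CP.

(b) The new points are regular, and shifts with all entries at most $L$ have the same effect as before. Suppose $t_j=\max_it_i>L$. Strictness for CP $j$ gives a support point $z$ with $z_j$ finite. There $Q(z+t)\ge z_j+t_j$, so $U(z+t)\le C-ct_j^2$, with constants independent of $L$. At the other points $U$ is bounded above. Since $|\bar t|^2\le nt_j^2$, the ISP's inequality holds for large $L$.

For CP $j$ and $s>L$, the largest coordinate of $z+se_j$ is the $j$th. Its demand is therefore at least $(z_j+s)/n$, and $\pi_j(z+se_j)\le C-cs^2$. The same argument applies. ∎

### 2.3 Existence of an equilibrium

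**Theorem 1.** *Fix any weights and any positive probabilities $\omega_1,\dots,\omega_n$ with sum one. There is a correlated equilibrium in which, with probability $\omega_i$, CP $i$ alone is active, at its monopoly discount $v_i/2$.*

*Proof.* Put mass $\omega_i$ on $\langle z_i=v_i/2\rangle$, and call this law a *lottery*. A shift $t$ changes the expectation of $\pi_i$ by $-\omega_i\max(t_i,-v_i/2)^2$. The lottery is thus strict, and $G=0$ on its support. Make its coordinates finite by Lemma 3(b), and let $Z$ have the resulting law.

Independently of $Z$, draw $X$ with density proportional to $\exp(-\eta\sum_i|x_i|)$, and put $Y=Z-X$. The ISP's posterior on $Z$ is the prior. The posterior of CP $i$ is within a factor $e^{\pm C\eta}$ of the prior, whatever $Y_i$ is. For small $\eta$, all these posteriors are strict by Lemma 3(a). Given a recommendation, every deviation is a shift, so obedience is optimal. ∎

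*Remark.* The regulator picks a monopolist and tells nobody who it is. An excluded CP does not cut its price, because it may be the monopolist and would then sell at a large loss.

### 2.4 Characterization of outcomes

When several CPs are active, $G$ need not vanish on the support. A slightly changed posterior then breaks the first order conditions, and the proof above fails. The next theorem overcomes this by making the noise depend slightly on $Z$.

We say that the CPs are *viable* if all are active at break-even prices:
$$v_i>\theta Q(v)\ \text{ for all } i,\qquad\text{equivalently}\qquad D_0+\alpha p^a_i-\beta\sum_{j\ne i}p^a_j>0\ \text{ for all }i. \tag{V}$$
This holds when the advertising revenues are equal or close. Since $Q$ is monotone, it implies that all members of any set $S$ are active at $\langle z_S=v_S\rangle$.

**Theorem 2.** *Assume (V) and fix the weights. There is a finitely supported law $\sigma$ on $\mathbb R^n$ with the following property. For every law $\mu$ on finitely many regular points of $\mathbb R^n$, these statements are equivalent.*

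(a) *$\mu$ is shift-proof.*

(b) *For every $\varepsilon\in(0,1]$, the law $(1-\varepsilon)\mu+\varepsilon\sigma$ is the outcome of a correlated equilibrium.*

(c) *$\mu$ is a limit in total variation of outcomes of correlated equilibria.*

See Appendix B for a proof.

*Remark.* The equilibria in (b) are exact. Those we construct remain equilibria if each CP also sees the advice given to the other CPs.

## 3. The Case When the Regulator Chooses the Weights

Assume (V). For a set $S$ of $k$ CPs, the *Bertrand point* $z^S$ has the other CPs parked, all of $S$ active, and $h=0$. By Lemma 1(iv), its margins solve
$$2a_km_i-b_k\sum_{j\in S\setminus i}m_j=a_kv_i-b_k\sum_{j\in S\setminus i}v_j,\qquad i\in S .$$
The right sides are positive by (V). The matrix on the left is strictly diagonally dominant, with negative off-diagonal entries. The solution is therefore unique and positive, and so are the demands $a_km_i$.

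Put $q^S=d(z^S)$, with $q^\emptyset=0$. These are the demands when the members of $S$ compete in net prices and no ISP adds a markup.

Call a vector $q\ge0$ *attainable* if, for every $\varepsilon>0$, there are weights and a correlated equilibrium with $\mathbb P(|d(Z)-q|>\varepsilon)\le\varepsilon$.

**Theorem 3.** *Assume (V). There are constants $c,C,\rho_0>0$, independent of the weights, for which the following hold.*

(a) *The attainable vectors are exactly the $2^n-1$ vectors $q^S$ with $S\ne\{1,\dots,n\}$. If the weights are fixed in advance, they are exactly those with $|S|\le1$.*

(b) *If $|S|\ge2$, then every correlated equilibrium satisfies*
$$\mathbb P\big(d(Z)\ne q^S\big)\ \ge\ c\,\frac{\max_{i\in S}\gamma_i}{\max_i\gamma_i}.$$

(c) *Let $|S|\ge2$ and $o\notin S$. Suppose $\gamma_i=\rho\gamma_o$ for all $i\in S$, with $\rho\le\rho_0$. Then some correlated equilibrium satisfies $\mathbb P(d(Z)\ne q^S)\le C\rho$.*

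See Appendix C for a proof.

*Remarks.* 1) At the Bertrand point the CPs in $S$ are content, but the ISP would like higher prices. The regulator restrains it with rare price wars between CP $o$ and a member of $S$. A higher price during such a war sends traffic to CP $o$, whose losses weigh heavily on the ISP. The ISP does not price CP $o$ out, because in other rare draws CP $o$ is a profitable monopolist.

2) When $\gamma_o$ is the largest weight, (b) and (c) show that the infimum of the failure probability has order exactly $\rho$. Only ratios of weights matter, so making all weights small does not help.

3) The weights alone cannot do this. Under (V), part (a) leaves at most one active CP in a pure equilibrium, at its monopoly price. An excluded CP could then enter with a positive margin. So there is no pure equilibrium for any weights.

4) Let all $v_i$ equal $v$, fix $\theta$, and take $|S|=k=n-1$. The Bertrand discount is $va_k/(a_k+w_k/k)$, so total demand tends to $v/\theta$ as $n\to\infty$. Under *ex ante* regulation it tends to $v/(2\theta)$, by the formulas of the next section. In this limit mediation doubles the traffic.

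## 4. The Case of Identical Content Providers

Now let all $v_i$ equal $v$ and all $\gamma_i$ be equal, so that (V) holds. A single active CP yields total revenue at most $v^2/4$. In the *ex ante* equilibrium with positive demands (AHS, Theorem 3 and its proof), every discount is $v/(2+r)$, where
$$r=1-\frac{(n-1)\beta}{\alpha}=\frac{1-\theta}{1+(n-2)\theta}.$$
Total demand there is $w_nv/(2+r)$, and total revenue is $\Pi_{\rm ante}=w_nv^2(1+r)/(2+r)^2$.

**Theorem 4.** *Let the CPs be identical and the weights equal. Let $\Pi^*$ be the supremum of $\mathbb E\Pi$ over correlated equilibria.*

(a) *We have $\Pi^*\ge v^2/4$. The inequality is strict if and only if*
$$(n-1)\left(1-\sqrt{\frac{1+\theta}2}\right)>1+\sqrt{\theta+\frac{1-\theta}{n}} . \tag{6}$$

(b) *$\Pi^*<\Pi_{\rm ante}$.*

(c) *In every correlated equilibrium, some recommended price is not essentially bounded below.*

See Appendix D for a proof.

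*Remarks.* 1) Condition (6) fails for $n\le5$, because $4(1-1/\sqrt2)<1+1/\sqrt5$. For each $n\ge6$ it holds when $\theta$ is small, because $5(1-1/\sqrt2)>1+1/\sqrt6$. For each $\theta$ it holds when $n$ is large.

2) At $\beta=0$ the markets separate, and *ex post* regulation yields $nv^2/4$, which is $9/8$ of the *ex ante* revenue. Any positive $\beta$ reverses this ranking. For $n\le5$, it cuts the best revenue to $v^2/4$.

## 5. Discussion

In the model of AHS, the freedom to offset another provider's price destroys pure equilibrium. We have shown that the same freedom lets a regulator conceal net prices, and that concealment creates equilibria. The weights then acquire a new role. Besides dividing revenue, they determine how much competition can be sustained.

The mechanism has costs. To make Bertrand competition among several viable CPs nearly certain, one CP must be almost always excluded, and the ISP's share in the competing contents must be small. Our constructions also use unbounded offsetting prices, and that of Theorem 3(c) has occasional sales at a loss. Theorem 4(c) shows that unbounded prices are unavoidable in the symmetric case.

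We have not classified the attainable vectors when (V) fails, nor found the value of $\Pi^*$ when (6) holds.

## Appendix A. Derivation of the Demand Function

Let $A=(\alpha+\beta)I-\beta J$. The linear demand is $Az$, and multiplication gives $AB=(\alpha+\beta)(1-\theta)I$.

The general demand function of AHS lowers the prices of the unserved contents until their linear demands are exactly zero. It thus equals $A\tilde z\ge0$, where $\tilde z\ge z$ with equality for served contents. In our units $\tilde z=Bd$. Since $(Bd)_i=(1-\theta)d_i+\theta Q$, this is (1).

Summing (1) gives $(1-\theta)Q=\sum_j[z_j-\theta Q]_+$. This equation has a unique root, which is continuous and nondecreasing in $z$. On an active set $S$ of size $k\ge1$, the root is $(w_k/k)\sum_{j\in S}z_j$. These facts give (i) and (iv) of Lemma 1.

For (ii), note that $d_i\le(Bd)_i\le Q$. Hence $\pi_i\le d_i(v_i-d_i)\le v_i^2/4$. The bounds on $\Pi$ and $U$ follow from $d^{\mathsf T}Bd\ge\theta Q^2$. Part (iii) holds because $\pi_i$ is a quadratic polynomial in the Lipschitz function $d$. ∎

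## Appendix B. Proof of Theorem 2

Clearly (b) implies (c). Assume (c). For a fixed shift, the integrands in (4) are bounded by $C(1+Q)$. By Lemma 2, their second moments are bounded over all equilibria. The Cauchy–Schwarz inequality then lets (4) pass to the limit, which gives (a). It remains to construct $\sigma$ and to show that (a) implies (b).

**1. The law $\sigma$.** For each $i$ choose $j\ne i$, and take the two points $\langle z_i=v_i,\ z_j=v_j\pm\delta\rangle$. By (V), both CPs are active there if $\delta$ is small. At these points $\ell=\mp\delta b_2\gamma_je_i$. Give each point mass one, so that the values of $\ell$ cancel.

At the solo points $\langle z_i=v_i/2\pm v_i/4\rangle$ we have $G=(\mp\tfrac12v_ie_i,0)$. Give all of them positive masses, chosen to cancel the total of $h$. The resulting measure has $\int G=0$, and the values of $G$ on its support span $\mathbb R^{2n}$.

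Add a small multiple of this measure to a lottery, make the coordinates finite, and normalize. By Lemma 3, this gives a strict law $\sigma$.

Let $\mu$ satisfy (a). Then $(1-\varepsilon)\mu+\varepsilon\sigma$ is strict. Denote its masses by $\omega_z>0$. The first order conditions give $\sum_z\omega_zG(z)=0$, and the vectors $G(z)$ span $\mathbb R^{2n}$.

**2. The first order conditions of obedience.** We seek positive functions $f_z$ with $\int f_z=\omega_z$ such that
$$\sum_zf_z(x)\nabla U(z)=0,\qquad \sum_zf_z(z+x)h(z)=0\qquad\text{for all }x\in\mathbb R^n. \tag{7}$$
Write $\hat f(\xi)=\int e^{-\mathrm i\xi\cdot x}f(x)\,dx$. Let $\Gamma(\xi)$ be the matrix with $2n$ rows whose column $z$ is $(\nabla U(z),\,e^{\mathrm i\xi\cdot z}h(z))$. For continuous integrable functions, (7) says that $\Gamma(\xi)\hat f(\xi)=0$ for all $\xi$.

By (3) and Step 1, $\Gamma(0)$ has full row rank and $\Gamma(0)\omega=0$. On a ball around the origin we may therefore define
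$$u(\xi)=\omega-\Gamma(\xi)^*\big(\Gamma(\xi)\Gamma(\xi)^*\big)^{-1}\Gamma(\xi)\,\omega .$$
This function is smooth, with $\Gamma u=0$ and $u(0)=\omega$. Also $u(-\xi)$ is the complex conjugate of $u(\xi)$.

Let $\chi$ be a real, even, smooth function with compact support in that ball, equal to one near the origin. Define $\kappa_z$ by $\hat\kappa_z=\chi u_z$. It is a real Schwartz function with integral $\omega_z$. Next put
$$\varphi(s)=\frac2\pi\cdot\frac{s-\sin s}{s^3},\qquad \Phi_\eta(x)=\prod_i\eta\,\varphi(\eta x_i),\qquad f_z=\kappa_z*\Phi_\eta .$$
The function $\varphi$ is a positive probability density with Fourier transform $[1-|\xi|]_+^2$. For small $\eta$ we thus have $\chi=1$ on the support of $\hat\Phi_\eta$. Hence (7) holds, and $\int f_z=\omega_z$.

**3. Positivity.** The density $\varphi$ lies between two positive multiples of $(1+s^2)^{-1}$, and $\varphi'/\varphi$ is bounded. Consequently
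$$\sup_x\left|\frac{\Phi_\eta(x+t)}{\Phi_\eta(x)}-1\right|$$
tends to zero with $\eta$ for each $t$, and is at most $C(1+|t|^2)^n$ for $\eta\le1$. Since $\kappa_z$ decays rapidly, dominated convergence gives, for each fixed $t$,
$$\sup_x\left|\frac{f_z(x+t)}{\Phi_\eta(x)}-\omega_z\right|\longrightarrow0\qquad(\eta\to0). \tag{8}$$
In particular, $f_z>0$ for small $\eta$.

**4. Obedience.** Draw $(Z,X)$ with joint density $f_z(x)$, and put $Y=Z-X$. Then $Z$ has law $\omega$. The posterior $\omega'$ on $Z$ is proportional to $f_z(x)$ given $X=x$, and to $f_z(z-y)$ given $Y=y$. By (8), both tend to $\omega$ uniformly in the conditioning value.

By (7), the ISP's conditional gain from a shift $t$ is $\sum_z\omega'_zR_U(z,t)$. Strictness and (5) bound this by
$$(-c+C\|\omega'-\omega\|)\,|\bar t|^2,$$
which is nonpositive for small $\eta$. The second identity in (7) gives the same bound for CP $i$ conditional on $Y$. So CP $i$ also has no profitable deviation that uses only $Y_i$. ∎

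## Appendix C. Proof of Theorem 3

### C.1 Only Bertrand points can be attained

Take a sequence of weights and equilibria along which $d(Z)\to q$ in probability. Let $S=\{i:q_i>0\}$, $k=|S|$ and $m^*=v-Bq$. By Lemmas 1(iii) and 2, an event of probability $o(1)$ contributes $o(1)$ to $\mathbb ED_{\pm e_i}\pi_i$.

For $i\in S$, the variable $\pi_i$ tends in probability to $m_i^*q_i$. It is bounded above and has nonnegative mean, so $m^*_i\ge0$. Thus $q$ is the demand at the point $\langle z_S=(Bq)_S\rangle$, which lies below $v$. Monotonicity of $Q$ and (V) give
$$m^*_j=v_j-\theta\sum_iq_i>0\qquad(j\notin S).$$

Fix $j\notin S$. If $Z_j<\theta Q$, then $D_{e_j}\pi_j=0$. Otherwise $D_{e_j}\pi_j=a\,(v_j-(Bd)_j)-d_j$ for some slope $a\ge1$, and this exceeds $m^*_j/2$ when $d$ is near $q$. Since $\mathbb ED_{e_j}\pi_j\le0$, we get $\mathbb P(Z_j\ge\theta Q)\to0$.

With probability tending to one, $Z$ is therefore regular with active set $S$. For $i\in S$ it follows that
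$$0\ge\mathbb ED_{\pm e_i}\pi_i\longrightarrow\pm(a_km_i^*-q_i).$$
Hence $q_i=a_km_i^*$ on $S$, that is, $q=q^S$.

### C.2 The lower bound

Let $k=|S|\ge2$, and let $m_i^*$, $i\in S$, be the Bertrand margins. Call a draw *good* if its active set is $S$ and $|d-q^S|\le\delta_0$. Let $\varepsilon$ be the probability of a bad draw. For a suitable $\delta_0>0$, independent of the weights, we show that
$$\varepsilon\ge c\,\max_{i\in S}\gamma_i\big/\max_i\gamma_i. \tag{9}$$
This implies (b).

Let $j$ have the largest weight in $S$, and choose $i\in S\setminus j$. Consider the shift $t$ that parks all CPs outside $S$ and lowers $z_i$ by $s$, where $0<s<\min_Sm^*_l$. At $z^S$ it lowers $\pi_i$ by $a_ks^2$ and raises $\pi_l$ by $b_ksm^*_l$ for $l\in S\setminus i$. The ISP gains at least
$$\gamma_j\big(b_ks\min_{l\in S}m^*_l-a_ks^2\big).$$
Fix $s$ so that the bracket is positive. By continuity, there are $\delta_0,c_0>0$ such that the gain on every good draw is at least $c_0\gamma_j$.

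On a bad draw, put $Q'=\sum_{l\notin S}d_l$. By (1), the current demands of $S$ are those at the point with discounts $Z_l-\theta Q'$ for $l\in S$ and all other CPs parked. Hence $|d(Z+t)-d(Z)|\le C(1+Q')$. By (2), each $\pi_l$ with $l\in S$ changes by at most $C(1+Q)(1+Q')$. On the other contents the ISP forgoes at most $C\max_l\gamma_l$.

For $l\notin S$, the demand $d_l$ vanishes on good draws, and
$$0\le\mathbb E\pi_l\le v_l\mathbb Ed_l-\mathbb Ed_l^2.$$
The Cauchy–Schwarz inequality gives $\mathbb Ed_l^2\le v_l^2\varepsilon$. A second application, with Lemma 2, gives $\mathbb E[(1+Q)(1+Q');\text{ bad}]\le C\sqrt\varepsilon$. The shift is unprofitable, so
$$0\ge\gamma_j\big(c_0(1-\varepsilon)-C\sqrt\varepsilon\big)-C\varepsilon\max_l\gamma_l .$$
Either $\varepsilon$ exceeds a fixed constant, or the bracket is at least $c_0/2$. Both cases give (9).

### C.3 The construction

We prove (c). Each CP $l\notin S\cup\{o\}$ gets the point $\langle z_l=v_l/2\rangle$ with mass $\rho$, and is parked everywhere else. It contributes a separate strict term to (4), so we omit these CPs from now on.

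**1. The measure.** Relabel so that $1\in S$, and keep the notation $k$ and $m^*$. Put $\lambda_i=b_k\sum_{j\in S\setminus i}m^*_j>0$, so that $\partial_i\Pi(z^S)=-\lambda_i$ for $i\in S$. Let $M=v_{\max}/(1-\theta)$. By (V), we may fix $\delta>0$ so that both CPs are active at $\langle z_1=v_1-\delta,\ z_o=v_o\rangle$. Let $\nu$ consist of the following masses:

- mass $\tau_i=\lambda_i/(b_2(M-v_o))$ on the price war $\langle z_i=z_o=M\rangle$, for each $i\in S$;
- mass $\tau'=\delta^{-1}\sum_{i\in S}\tau_i(M-v_i)$ on $\langle z_1=v_1-\delta,\ z_o=v_o\rangle$;
- masses on the solo points $\langle z_i=v_i/2\pm v_i/4\rangle$, for $i\in S\cup\{o\}$, chosen so that $\int h\,d\nu=0$.

The measure $\nu$ does not depend on the weights. Let $\mu_\rho$ be $\rho\nu$ together with mass $1$ on $z^S$ and mass $\rho K$ on $\langle z_o=v_o/2\rangle$. All its points are regular, and $\int h\,d\mu_\rho=0$. Moreover
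$$\int\ell_i\,d\mu_\rho=\rho\gamma_o\big(\lambda_i+\tau_ib_2(v_o-M)\big)=0\qquad(i\in S),$$
$$\int\ell_o\,d\mu_\rho=\rho^2\gamma_ob_2\Big(\sum_{i\in S}\tau_i(v_i-M)+\tau'\delta\Big)=0 .$$
Every gain in (4) is therefore the integral of a remainder (5). We show that $\mu_\rho$ is strict for large $K$ and small $\rho$.

**2. The CPs.** CP $o$ gains at most $\rho(C-cK)\bar s^2$, which suffices for large $K$.

Let $i\in S$ and $m=m^*_i$. At $z^S$ its demand is $a_km$. As its discount falls, the demand has slope $a_k$ until it vanishes. As its discount rises, the slope lies in $[1,a_k]$. Its gain at $z^S$ from a shift $s$ is therefore

- equal to $-a_km^2$ if $s<-m$;
- at most $-a_ks^2$ if $|s|\le m$;
- at most $-(s-m)s-m^2\le-\tfrac34s^2$ if $s>m$.

In each case this is at most $-c\bar s^2$. The rest of $\mu_\rho$ adds at most $C\rho\bar s^2$, which is harmless for small $\rho$.

**3. The ISP.** Put $\Pi_S=\sum_{i\in S}\pi_i$. The ISP's gain, divided by $\rho\gamma_o$, is
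$$\Lambda(t)+\rho\int R_{\Pi_S}(z,t)\,d\nu-K\max(t_o,-v_o/2)^2, \tag{10}$$
where
$$\Lambda(t)=R_\Pi(z^S,t)+\int R_{\pi_o}(z,t)\,d\nu.$$

First let $t_o=0$. Only the price wars then contribute to the integral in $\Lambda$. In war $i$, the demand of CP $o$ changes by $-b_2t_i'$, where $t'_i$ is $t_i$ truncated to the interval $[-(1-\theta)M,\ (1/\theta-1)M]$. The terms linear in $\bar t$ cancel, leaving
$$\Lambda(t)=\Pi(z^S+t)-\Pi(z^S)+\sum_{i\in S}\lambda_it'_i .$$

Restrict vectors and $B$ to $S$, and put $q=d(z^S+t)$. We have $0<z^S_i\le(1-\theta)M$ and $(Bq)_i\ge[z^S_i+t_i]_+$. Hence
$$t_i'\le\max(t_i,-z^S_i)\le\big(B(q-q^S)\big)_i .$$
It follows that $\Lambda(t)\le\Psi(q)-\Psi(q^S)$, where
$$\Psi(q)=v\cdot q-q^{\mathsf T}Bq+\lambda\cdot Bq.$$
The identity $\nabla\Pi(z^S)=-\lambda$ says that this quadratic is stationary at $q^S$. Therefore
$$\Lambda(t)\le-(q-q^S)^{\mathsf T}B(q-q^S)\le-c|\bar t_S|^2 .$$
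For the last step, note that $t_S\le B(q-q^S)$, with equality when $|q-q^S|<\min_{i\in S}q_i^S$. Since the entries of $\bar t_S$ are at least $-1$, this gives $|\bar t_S|\le C|q-q^S|$ in all cases.

Now let $t_o$ be arbitrary, and let $t^\circ$ be $t$ with that coordinate set to zero. We claim that, on the support of $\nu$,
$$|R_{\pi_o}(z,t)-R_{\pi_o}(z,t^\circ)|\le C|\bar t_o|\,|\bar t| .$$
For small $t$ this holds because the remainder is a quadratic form. In general, the slope of $\pi_o$ in its own discount $u$ is zero for $u<0$, and at most $C(1+u)$ in absolute value for $u>0$. The difference is thus at most $C|\bar t_o|(1+|\bar t_o|)$. This proves the claim when $|\bar t|$ is bounded away from zero.

So (10) is at most
$$-c|\bar t_S|^2+C|\bar t_o||\bar t|+C\rho|\bar t|^2-cK\bar t_o^{\,2}.$$
For a large fixed $K$ and all small $\rho$, this is at most $-c'|\bar t|^2$ with $c'>0$. Thus $\mu_\rho$ is strict.

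Make its coordinates finite, normalize it, and apply Theorem 2(b) with $\varepsilon=\rho$. The demand equals $q^S$ with probability at least $1-C\rho$, which proves (c).

### C.4 Completion of the proof

By C.1, an attainable vector is some $q^S$, and the probability of a good draw tends to one. If $|S|\ge2$, then (9) forces the ratio of weights in it to tend to zero. This is impossible if $S$ contains all CPs, or if the weights are fixed.

Conversely, (c) attains $q^S$ when $2\le|S|\le n-1$. If $|S|\le1$, the unit mass at $z^S$ is shift-proof for any weights. Adding any positive multiple of a lottery makes it strict. Lemma 3(b) and Theorem 2 then show that $q^S$ is attainable with those weights. ∎

## Appendix D. Proof of Theorem 4

By scaling, take $v=1$. The ISP maximizes $\Pi=Q-d^{\mathsf T}Bd$. Let $\mathbf 1$ be the all-one vector.

**1. Equilibrium draws are regular.** Suppose $k$ CPs are active at $z$, and $l$ others have $z_i=\theta Q$. A small shift along $\mathbf 1$ activates those $l$, and a small shift along $-\mathbf 1$ does not. Hence
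$$D_{\mathbf 1}\Pi=w_{k+l}-2Q,\qquad D_{-\mathbf 1}\Pi=-w_k+2Q .$$
The sum is nonnegative, and positive if $l>0$. By Lemma 2 its mean is nonpositive. So $Z$ is almost surely regular, and Lemma 2 with (3) gives $\mathbb Eh=\mathbb E\ell=0$.

**2. An upper bound.** Let $k$ be the random number of active CPs and $m$ their average margin, with $m=0$ if $k=0$. The identity $\mathbb E\sum_i\ell_i=0$ reads
$$\mathbb E[(k-1)w_km]=0.$$
For $k\ge1$ we have $Q=w_k(1-m)$ and $d^{\mathsf T}Bd\ge Q^2/w_k$. Thus $\Pi\le w_km(1-m)$. For every real $\lambda$, it follows that
$$\mathbb E\Pi\le\mathbb E\big[w_km(1-m-\lambda(k-1))\big]\le\frac14\max_{1\le k\le n}w_k\big(1-\lambda(k-1)\big)^2. \tag{11}$$

**3. Part (a).** Theorem 1 gives $\Pi^*\ge1/4$. Put
$$g_k=w_k^{-1/2}=\sqrt{\theta+(1-\theta)/k}.$$
This sequence is decreasing and log-convex, hence convex, with $g_1=1$. Condition (6) reads $(n-1)(1-g_2)>1+g_n$.

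Suppose (6) fails, and take $\lambda=1-g_2$. Convexity gives $1-\lambda(k-1)\le g_k$. The failure of (6) gives $1-\lambda(k-1)\ge-g_n\ge-g_k$. So (11) yields $\Pi^*\le1/4$.

Suppose (6) holds. Choose $\lambda$ strictly between $(1+g_n)/(n-1)$ and $1-g_2$, and put $u_k=(1-\lambda(k-1))/2$. Then $g_2/2<u_2<1$ and $u_n<-g_n/2$. For $k\in\{2,n\}$, spread the mass
$$\tau_k=\frac1{(k-1)w_k|u_k|}$$
evenly over the points at which $k$ CPs have margin $u_k$ and the rest are parked. Call the total measure $\nu$. We have $\sum_k\tau_k(k-1)w_ku_k=0$, so $\int\ell\,d\nu=0$ by symmetry. The same identity gives
$$\int(\Pi-\tfrac14)\,d\nu=\sum_{k\in\{2,n\}}\tau_k\big(w_ku_k^2-\tfrac14\big)>0 .$$

Cancel $\int h\,d\nu$ with the solo points $\langle z_i=\tfrac12\pm\delta\rangle$. This takes mass $O(1/\delta)$, on which $\Pi-\tfrac14=-\delta^2$. The integral of $\Pi-\tfrac14$ thus stays positive for small $\delta$.

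Add a small multiple of the corrected measure to a lottery. By Lemma 3, we obtain a strict law on $\mathbb R^n$ with mean revenue above $1/4$. Theorem 2(b) gives $\Pi^*>1/4$.

**4. Part (b).** We have $4\Pi_{\rm ante}/w_n=1-r^2/(2+r)^2$. This exceeds both $1/4$ and $1-r/4$. Take $\lambda=1/(n-1)$ in (11), so that the $k$th term of the maximum is $w_k\big((n-k)/(n-1)\big)^2$.

If $k>(n+1)/2$, this term is less than $w_n/4$. Otherwise $k\le n-1$ and $(n-k)/n\ge1/4$. The term is then at most
$$w_k=w_n\left(1-\frac{(n-k)(1-\theta)}{n(1+(k-1)\theta)}\right)\le w_n\Big(1-\frac r4\Big).$$
Hence $\Pi^*<\Pi_{\rm ante}$.

**5. Part (c).** Suppose all $X_i$ and $Y_i$ are essentially bounded above. As Jann and Schottmüller [2015] do for the Bertrand game, we examine the most extreme recommendations. Put
$$x^*=\operatorname{ess\,sup}X_1,\qquad \delta=\min\Big(\frac14,\frac{1-\theta w_n}2\Big),\qquad \mathcal E=\{X_1>x^*-\delta\}.$$
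Let $W=\tfrac12-Y_1$, so that $Z_1-\tfrac12=X_1-W$.

Let $H$ be the derivative of $\Pi$ at $Z$ in the direction $Be_1$. If CP 1 is inactive, then
$$H=\theta(w_k-2Q)\le1-2\delta-2\theta Q.$$
If CP 1 is active, this direction raises $d_1$ alone, so
$$H=1-2Z_1=-2(X_1-W),\qquad h_1-H=(a_k-1)m_1+\theta(Q-d_1). \tag{12}$$
When CP 1 is active and $Z_1\le1$, we thus have $h_1\ge H$, with equality only if it is alone.

For bounded Borel $\psi$, the ISP may add $s\psi(X_1)Be_1$ to its recommendation, and CP 1 may add $s\psi(W)$. Differentiating at $s=0$ gives
$$\mathbb E[H\psi(X_1)]=\mathbb E[h_1\psi(W)]=0. \tag{13}$$

We first show that $H<0$ almost surely on the part of $\mathcal E$ where CP 1 is inactive. On $\{W>x^*\}$ we have $Z_1<\tfrac12$, so $h_1>0$ whenever CP 1 is active. By (13), it is inactive on this event. It could play $\tfrac34-x^*$ there and be sure of a positive margin, so this deviation must leave it inactive too. Hence $\theta Q\ge X_1-x^*+\tfrac34>\tfrac12$ on $\mathcal E\cap\{W>x^*\}$. On $\mathcal E\cap\{W\le x^*\}$, inactivity gives $\theta Q\ge Z_1>\tfrac12-\delta$. In both cases $H<0$.

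Now take $\psi(u)=\min(\delta,[u-x^*+\delta]_+)$ and $\Xi=H\psi(X_1)-h_1\psi(W)$. If CP 1 is inactive, then $\Xi\le0$, strictly so on $\mathcal E$. If it is active, then $W\le x^*$, and (12) gives
$$\Xi=-2(X_1-W)\big(\psi(X_1)-\psi(W)\big)-(h_1-H)\psi(W).$$
Both terms are nonpositive, the second because $\psi(W)>0$ implies $Z_1<1$. By (13), $\Xi=0$ almost surely. Since $\psi$ increases strictly on $[x^*-\delta,x^*]$, it follows that on $\mathcal E$ CP 1 is the only active CP and $Z_1=\tfrac12$.

The event $\mathcal E$ has positive probability, and the ISP knows when it occurs. Let $y^*$ be the essential supremum of $Y_2$ on $\mathcal E$. On $\mathcal E$, let the ISP replace $x_2$ by $\tfrac12-y^*$. The new discount $z_2$ is at most $\tfrac12$, and exceeds $\theta/2$ with positive probability. If $z_2\le\theta/2$, nothing changes. Otherwise exactly CPs 1 and 2 are active, and
$$\Pi=\frac{w_2}4-\frac{(z_2-\frac12)^2}{1-\theta^2}>\frac14 .$$
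The deviation is profitable, which is a contradiction. ∎

## References

- D. Abreu and A. Sen. 1991. Virtual implementation in Nash equilibrium. *Econometrica* 59.
- E. Altman, M. K. Hanawal and R. Sundaresan. 2014. Regulation of off-network pricing in a nonneutral network. *ACM Transactions on Internet Technology* 14. arXiv:1204.4647.
- E. Altman, A. Legout and Y. Xu. 2010. Network non-neutrality debate: An economic analysis. arXiv:1012.5862.
- R. J. Aumann. 1974. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1.
- E. Cumbul and G. Virág. 2018. Multilateral limit pricing in price-setting games. *Games and Economic Behavior* 111.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*.
- A. Federgruen and M. Hu. 2015. Multi-product price and assortment competition. *Operations Research* 63.
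- M. K. Hanawal and E. Altman. 2013. Network non-neutrality through preferential signaling. arXiv:1303.4199.
- S. Hart and D. Schmeidler. 1989. Existence of correlated equilibria. *Mathematics of Operations Research* 14.
- O. Jann and C. Schottmüller. 2015. Correlated equilibria in homogenous good Bertrand competition. *Journal of Mathematical Economics* 57.
- M. A. Khan, A. P. Pedersen and M. B. Stinchcombe. 2026. All games have equilibria. arXiv:2607.15452.
- E. L. Lehmann and J. P. Romano. 2005. *Testing Statistical Hypotheses*, 3rd ed. Springer.
- A. Maiti, J. Liu, K. Jamieson and L. J. Ratliff. 2026. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620.
- P. Milgrom and J. Roberts. 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58.
- D. Rahman and I. Obara. 2010. Mediated partnerships. *Econometrica* 78.
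- W. Soon, G. Zhao and J. Zhang. 2009. Complementarity demand functions and pricing models for multi-product markets. *European Journal of Applied Mathematics* 20.
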